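# Closed-Loop Tuning of MPC is Hard to Approximate for a Fixed Stable Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation can tune the weights of a model predictive controller (MPC) for a given task, but its guarantees stop at critical points. We study how much more can be guaranteed. For every prediction horizon $N$, we construct one stable single-input linear plant for which the best closed-loop cost over the terminal and input weights is NP-hard to approximate within a factor $2^{cT}$, where $T$ is the task length and $c>0$. An instance consists only of the initial state, $T$, and one scalar in the stage cost. The constraint is either a two-sided bound on one linear function of the state, or $0\le u\le1$. The weights are arbitrary positive definite matrices, except that in the input-constrained case we impose $N-1$ affine equations. For this plant the factor is optimal up to the constant $c$. In the same setting, there can be exponentially many local minimizers that are exponentially worse than the best tuning.

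## I. Introduction

The performance of MPC depends on weights that are traditionally chosen by hand. Policy optimization chooses them by differentiating through the controller [1]–[3]. In BP-MPC, Zuliani, Balta, and Lygeros [4] fix an initial state and a task of length $T$, and minimize the closed-loop cost over the terminal weight $P$ and the input weight $R$. Their analysis, like its extension to uncertain models [5], concerns critical points. In their simulations the tuned controller is nearly optimal, and they name convergence to local or global minimizers as a goal for future work.

Linear plants are the natural place to seek such a guarantee. The underlying optimal control problem is convex, and without constraints policy gradient methods converge globally under sufficient excitation [6]. Moreover, for a given plant the number of weights is constant, however long the task.

The hardness results known to us do not cover this situation. Stabilization is NP-hard for gains with prescribed bounds [7] and for unrestricted static output feedback [8], [9], even with one input [10]. These reductions use a growing number of parameters, and restrict either the gain or the measurements. Global stability is undecidable for saturated linear systems [11] and, as shown by Löfberg, for linear MPC with horizon one [12]. These two results concern the analysis of a given closed loop. For neural network training, hardness is known in fixed input dimension, with a growing number of neurons [13].

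We consider synthesis with full state feedback and a fixed plant. Under the constraints and weight sets of Section II, we make the following contributions.

1. It is NP-hard to distinguish tasks where some tuning is within a factor $1+2^{-cT}$ of the optimal control cost from tasks where every tuning loses a factor $2^{cT}$.
2. There are tasks with $2^{\Omega(T)}$ separated local minimizers that lose a factor $2^{cT}$, although a nearly optimal tuning exists.
3. For our plant, a controller that needs no tuning loses at most a factor $2^{O(T)}$. Deciding whether a given cost is achievable takes time $3^T$ up to a polynomial factor. Under the exponential time hypothesis (ETH), this exponent is optimal up to logarithmic factors.

We borrow the piecewise linear simulation of stacks from Siegelmann and Sontag [14]. Emulating a network by one delayed nonlinearity is also a known idea [15], as is choosing MPC weights to reproduce a gain [16]. The main difficulty here is that the tuner chooses the entire feedback gain, and can therefore destroy any computation built into the loop. We design the task so that every low-cost gain performs the intended computation, and is free only to choose its nondeterministic guess.

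Section II states the problem. Section III constructs a recurrent network, which Section IV embeds in a plant. Section V proves the lower bounds, and Section VI discusses tightness and scope.

*Notation.* We write $[a]_+=\max\{a,0\}$ and $\sigma(a)=[a]_+-[a-1]_+$. Constants, including those in $O(\cdot)$, may depend on $N$ but not on the instance. The task length is given in unary and all other data in binary.

## II. Problem formulation

### A. System dynamics and constraints

Fix $N\ge1$. We consider plants of the form

$$
z_t=u_t+y_t,\qquad y_t=g_t+\sum_{j=1}^r h_jz_{t-j},\qquad g_{t+2L}=g_{t+L}-\tfrac14g_t, \tag{1}
$$

where $1\le r<L$ and $h_r\neq0$. Here $u_t$ is a scalar input, $z_t$ is an output, and $g_t$ is a measured decaying disturbance. With

$$
\chi_t=(z_{t-1},\dots,z_{t-r},g_t,\dots,g_{t+2L-1}),\qquad x_t=(\chi_t,z_{t-r-1},\dots,z_{t-r-N},o_t),
$$

and $o_{t+1}=z_t$, this is a linear system $x_{t+1}=Ax_t+Bu_t$. The matrix $A$ is Schur stable if $1-\sum_jh_j\lambda^j$ has no zero in $|\lambda|\le1$. Lemma 3 will fix $L$, $r$, and $h$ once and for all.

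The recursion for $g$ can be run backwards, so there is a fixed row vector $H$ with $Hx_t=z_{t-N}-y_{t-N}$. For $t\ge N$ this equals $u_{t-N}$. We impose one of the constraints

$$
\text{(U)}\quad 0\le u_t\le1,\qquad\qquad \text{(X)}\quad 0\le Hx_t\le1 .
$$

Under (X), we only consider initial states for which the constraint holds at $t=0,\dots,N-1$, where the inputs cannot affect it.

### B. Model predictive control

Let $Q=\operatorname{diag}(\varepsilon,\dots,\varepsilon,1)$ with $0<\varepsilon\le1$. At time $t$, the MPC with parameter $p=(P,R)$ minimizes

$$
\|x_{N|t}\|_P^2+\sum_{k=0}^{N-1}\left(\|x_{k|t}\|_Q^2+Ru_{k|t}^2\right) \tag{2}
$$

subject to the exact dynamics, $x_{0|t}=x_t$, and the constraint on all predicted inputs or states. It then applies $u_t=u_{0|t}$. As in [4], the tuning problem is

$$
\operatorname*{minimize}_{p\in\mathscr P}\quad \mathcal C(p)=\sum_{t=0}^T\|x_t\|_Q^2 . \tag{3}
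$$

Under (X), and under (U) with $N=1$, the set $\mathscr P$ contains **all** $P\succ0$ and $R>0$. Under (U) with $N\ge2$, we also require that (2), after elimination of the states, have no terms $u_{0|t}u_{k|t}$ with $k\ge1$. This amounts to $N-1$ affine equations in $p$.

An *instance* is a triple $(x_0,T,\varepsilon)$. We denote by $\mathcal C^*$ the least cost of an input sequence that satisfies the constraint at all times. In both cases it is the value of a convex quadratic program over $u_t\in[0,1]$.

### C. Writing the policy as a saturated gain

**Lemma 1.** *Along the closed loop, the MPC is feasible and applies $u_t=\sigma(K(p)\chi_t)$. The map $p\mapsto K(p)$ is continuous and maps $\mathscr P$ onto the set of all row vectors. Every segment of gains with rational endpoints is the image of a segment in $\mathscr P$ that is computable in polynomial time.*

*Proof.* Let $\mathbf u=(u_0,\dots,u_{N-1})$ be the predicted inputs. The terminal state is $G(\chi,\mathbf u)$ for a linear map $G$. This map is injective, because the terminal state contains $z_{t-r},\dots,z_{t+N-1}$ and determines the sequence $g$.

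Since $Q$ is diagonal, (2) equals
$$S(\chi,\mathbf u)+R\|\mathbf u\|^2+\Pi(\chi,\mathbf u)$$
up to terms independent of $\mathbf u$. Here $S$ is a quadratic form independent of $p$, and $\Pi=G^\top PG$. Every $\Pi\succ0$ occurs: for a left inverse $G^-$, take
$$P=(G^-)^\top\Pi G^-+(I-GG^-)^\top(I-GG^-).$$

Under (X), the constraints at prediction steps $k<N$ concern past inputs or initial data and already hold. The terminal constraint reads $0\le u_0\le1$, and the other inputs can be eliminated by unconstrained minimization. Under (U), the other inputs decouple from $u_0$. In both cases $u_0$ minimizes a strictly convex scalar quadratic over $[0,1]$. This gives the stated policy, with $K$ continuous in $p$.

Conversely, given $K$, take $R=1$ and
$$
\Pi=\Lambda\left(\|\mathbf u\|^2-2u_0K\chi+\Lambda'\|\chi\|^2\right)-S-\|\mathbf u\|^2 ,
$$
with $\Lambda'\ge1+2\|K\|^2$ and $\Lambda>2(\|S\|+1)$. Then $\Pi\succ0$, the resulting $p$ lies in $\mathscr P$, and $K(p)=K$. For fixed $\Lambda,\Lambda'$, this choice is affine in $K$. ∎

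The MPC problems are strongly convex and feasible. They also satisfy the linear independence constraint qualification used in [4], provided that under (X) the redundant constraints at $k<N$ are deleted.

## III. Piecewise linear computation

### A. A stack machine

We use the following result of Schnorr [17]: a nondeterministic multitape Turing machine decides satisfiability of CNF formulas of length $n$ in time $n(\log n)^{O(1)}$. With a clock, all branches halt within such a bound. Replacing each tape by two binary stacks costs a constant factor.

Fix a machine with binary stacks that reads one choice bit $b_j$ when moving from step $j$ to step $j+1$. Acceptance and rejection are absorbing states. The first input symbol selects one of two modes.

* **Mode 0.** The remaining input is a formula, and the machine runs the above algorithm.
* **Mode 1.** The remaining input is $1^n$. The machine moves these symbols to another stack, recording whether any of $b_1,\dots,b_n$ equals $1$. It then empties that stack, and rejects exactly when such a bit occurred. For large $n$, rejection happens between steps $2n$ and $3n$.

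Throughout, $m$ bounds both the input length and the running time, and is assumed larger than a suitable constant. We set $\ell=c_0m$, where the integer constant $c_0\ge3$ is fixed in Appendix B.

A *circuit* is a finite composition of rational affine maps and the function $[\cdot]_+$. Following [14], encode a stack $a_1a_2\dots a_n$ by $q=\sum_i(2a_i+1)4^{-i}\in[0,1]$. Then:

* nonemptiness is $\sigma(4q)$, and the top symbol is $\sigma(4q-2)$;
* pushing $a$ gives $(q+2a+1)/4$, and popping $a$ gives $4q-2a-1$;
* the product of a bit $a$ and a number $q\in[0,1]$ is $[q+a-1]_+$.

Encode a configuration by the vector $\xi$ of its stack codes and the indicators of its control states. The formulas above give a circuit $\Psi(\xi,b)$ that performs one step on valid codes when $b\in\{0,1\}$. We clip its outputs to $[0,1]$. The initial configuration $\xi^{\rm in}$ is affine in the code $\iota\in[0,1]$ of the input word.

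### B. The guess and the alarm

The choice bits are read from a real number $\gamma$. Define
$$
b=\sigma(5\gamma-2),\qquad \tau=\max\big\{\sigma(\min\{5\gamma-1,\,4-5\gamma\}),\ \sigma(\xi_{\rm rej})\big\},
$$
where $\xi_{\rm rej}$ is the indicator of rejection. The *trigger* $\tau$ drives an *alarm* $\alpha$. Given a source value $s$ and a phase bit $\rho$, set

$$
(\gamma,\xi,\alpha)^+=
\begin{cases}
\big(\sigma(2^{10}\gamma+s),\ \xi^{\rm in},\ [4\alpha-1-s]_+\big),&\rho=0,\\[2pt]
\big(\sigma(5\gamma-4b),\ \Psi(\xi,b),\ [4\alpha+2\tau-1-s]_+\big),&\rho=1.
\end{cases} \tag{4}
$$

Selecting between the cases only requires products of a bit with numbers in $[0,1]$. Hence one fixed circuit computes (4) from $(\gamma,\xi,\alpha,s,\iota,\rho)$.

The *ideal run* of $\gamma\in[0,1]$ is the sequence $(\gamma_j,\xi_j)$ obtained from $(\gamma_0,\xi_0)=(\gamma,\xi^{\rm in})$ with $\rho=1$. Its values $b_j(\gamma)$ and $\tau_j(\gamma)$ are continuous in $\gamma$. We use two properties.

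**(R1)** For any bit sequence $(b_j)$, the ideal run of $\gamma=\sum_{j\ge0}4b_j5^{-j-1}$ is the computation with these choices, and $\tau_j=0$ as long as it has not rejected. Indeed, every $\gamma_j$ lies in $[0,\frac15]\cup[\frac45,1]$.

**(R2)** If $\tau_j(\gamma)<1$ for all $j\le J$, then $b_0,\dots,b_J\in\{0,1\}$, and the run is a valid computation that has not rejected by step $J$. Indeed, none of these $\gamma_j$ lies in $[\frac25,\frac35]$.

### C. A recurrent network

Consider neurons $w_1,\dots,w_d$, updated in order during each *frame* $k$. The source $w_1(k)=s(k)$ is prescribed, and for $i\ge2$

$$
w_i(k)=\Big[\sum_{j<i}W_{ij}w_j(k)+\sum_{j>i}W_{ij}w_j(k-1)+\theta_i(k)\Big]_+ . \tag{5}
$$

The biases $\theta_2(k),\dots,\theta_6(k)$ are
$$
k-10\ell,\quad k-10\ell-1,\quad k-10\ell-1+\iota,\quad k-11\ell,\quad k-11\ell-1 .
$$
All other biases, including $\theta_1$, equal $-1$.

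**Lemma 2.** *There is a fixed rational matrix $W$, whose first six rows vanish, with the following properties.*

1. *If $k\le10\ell$, all $w_i(k-1)$ with $i\ge2$ vanish, and $|s(k)|$ is below a fixed positive constant, then all $w_i(k)$ with $i\geq 2$ vanish.*
2. *If $k>10\ell$, the last neurons, denoted $(\gamma,\xi,\alpha)$, are updated by (4), with $\rho=1$ exactly when $k>11\ell$. Each $w_i(k)$ with $i>6$ is a fixed Lipschitz function of the arguments of (4).*

*Proof.* Using $a=[a]_+-[-a]_+$, arrange that the outputs of the circuit for (4) are affine functions of its gates alone. After the first six neurons, list the gates in topological order and then the outputs. The gates therefore read the outputs of the previous frame. The outputs are nonnegative, so the bracket in (5) does not change them.

For $k>10\ell$ we have $w_2-w_3=1$, $w_4-w_3=\iota$, and $w_5-w_6=\rho$. Use the last two differences for $\iota$ and $\rho$, and replace the constant term $a$ of each gate and output by $(a+1)(w_2-w_3)-1$. This proves 2.

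For $k\le10\ell$, neurons $2,\dots,6$ vanish. By induction on $i$, each remaining bracket equals $[W_{i1}s(k)-1]_+=0$. This proves 1. ∎

## IV. Constructing the plant and the task

### A. A stable filter

We assign each neuron one time slot in a frame of length $L$. The weights $W$ then prescribe some coefficients $h_j$, and we use the others to make the plant stable.

**Lemma 3.** *There are integers $1\le r<L$, slots $0<t_1<\dots<t_d<L$, and rationals $h_1,\dots,h_r$ with $h_r\ne0$, such that $1-\sum_jh_j\lambda^j$ has no zero in $|\lambda|\le1$ and*
$$
h_{t_i-t_j}=W_{ij}\quad(j<i),\qquad h_{L+t_i-t_j}=\tfrac12W_{ij}\quad(j>i).
$$
*Here $h_j=0$ for $j>r$.*

*Proof.* The numbers $2^i-2^j$, for $i\neq j$ in $\{1,\dots,d\}$, have distinct nonzero residues $e_{ij}$ modulo $2^{d+1}$. Let
$$
f(\lambda)=\sum_{j<i}W_{ij}\lambda^{e_{ij}}+\tfrac12\sum_{j>i}W_{ij}\lambda^{e_{ij}} .
$$
Choose an integer $M\ge2$ with $a:=(M-1)/2>\sum_{i\ne j}|W_{ij}|$. Set $t_i=M2^i$ and $L=M2^{d+1}$, and define $r$ and $h$ by
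$$
1-\sum_jh_j\lambda^j=\Big(1+\frac\lambda2\Big)^{M-1}\Big(1-\frac{f(\lambda^M)}{a\lambda}\Big).
$$
The right side is a polynomial with constant term $1$ and degree less than $L$. Neither factor vanishes on the closed unit disc.

The first factor has degree $M-1$ and linear coefficient $a$. Hence the terms of the product whose exponents are multiples of $M$ sum to $1-f(\lambda^M)$. This gives the required coefficients. ∎

The plant is now fixed and Schur stable. We call the slots other than $t_1,\dots,t_d$ *idle*.

### B. The initial state

Set
$$
T=L(12\ell+3m+1),\qquad \mu=2^{-6\ell},\qquad \omega=2^{-16\ell},\qquad \kappa=\frac1{8(1+\|h\|_1)} .
$$
The last frame has index $12\ell+3m\le13\ell$. For $0\le t<L$, let

$$
g_{kL+t}=\mu2^{-k}\cdot
\begin{cases}\theta_i(k),&t=t_i,\\ -2^{5\ell}(k+1),&t\text{ idle}.\end{cases} \tag{6}
$$

In each slot this is $2^{-k}$ times an affine function of $k$, so $g$ satisfies the recursion in (1). Moreover, $|g_t|\le2^{-\ell}$ for $t\ge0$.

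Take $z_{-1}=\mu\kappa$, $z_{-2}=\dots=z_{-r}=0$, and $o_0=0$. Since $h_r\ne0$, we can successively choose $z_{-r-1},\dots,z_{-r-N}$ so that $z_t=y_t$ for $t=-1,\dots,-N$. Then (X) holds for $t<N$. This defines a rational $x_0$ with $O(T)$ bits.

Every input sequence has cost

$$
\varepsilon\Gamma+E,\qquad E=\sum_{t=0}^{T-1}q_tz_t^2,\qquad 1\le q_t\le1+r+N, \tag{7}
$$

where $\Gamma\ge g_0^2=4^{-\ell}$ depends neither on the inputs nor on $\varepsilon$.

For any trajectory, write $w_i(k)=z_{kL+t_i}/(\mu2^{-k})$. For $k\ge1$, Lemma 3 gives

$$
y_{kL+t_i}=\mu2^{-k}\Big(\sum_{j<i}W_{ij}w_j(k)+\sum_{j>i}W_{ij}w_j(k-1)+\theta_i(k)\Big)+\text{(idle terms)}, \tag{8}
$$

where the idle terms are those $h_jz_{kL+t_i-j}$ that read an idle slot.

### C. Reparameterizing the gain

Let $v_t=K\chi_t+y_t$ be the output that the gain would produce without saturation. The closed loop is

$$
z_t=\min\{\max\{v_t,y_t\},\,y_t+1\}. \tag{9}
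$$

**Lemma 4.** *We have $v_t=\tilde g_t+\sum_{j=1}^r\delta_jz_{t-j}$, where $K\mapsto(\delta,\tilde g)$ is an affine bijection onto the pairs consisting of $\delta\in\mathbb R^r$ and a solution $\tilde g$ of the disturbance recursion.*

*Proof.* It suffices to show that the first $2L$ shifts of $g$ are linearly independent, since they then span the solution space. The rational sequence $g$ is annihilated by $(\lambda^L-\frac12)^2$, where $\lambda$ denotes the shift, but not by $\lambda^L-\frac12$. The latter polynomial is irreducible over $\mathbb Q$, by Eisenstein's criterion applied to $\lambda^L-2$. Hence the minimal polynomial of $g$ has degree $2L$. ∎

## V. Lower bounds for closed-loop tuning

### A. Every guess can be implemented

For $\gamma\in[0,1]$, let $\eta=\gamma(2^{10}-1)/(2^{10\ell}-1)$. By Lemma 4, there is a gain $K_\gamma$, affine in $\gamma$, with $\delta=0$, with $\tilde g_{kL+t_1}=\mu2^{-k}\eta$, and with $\tilde g=0$ in all other slots.

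**Proposition 1.**

1. *If $\tau_j(\gamma)=0$ for all $j$, then $E(K_\gamma)=O(\omega^2)$.*
2. *If $J\le m$ and $\tau_j(\gamma)=0$ for $j<J$, then $E(K_\gamma)=O(4^{3m-2J}\omega^2)$.*
3. *For every input word, $\varepsilon\Gamma\le\mathcal C^*\le\varepsilon\Gamma+O(\omega^2)$.*

*Proof.* See Appendix A. ∎

Part 3 holds because an open-loop input can switch on the source late in the task and suppress the alarm. We next show that no gain can do so cheaply.

### B. Every low-cost gain implements a guess

Let $Z(K)=\max_{0\le t<T}|z_t|$, so that $E(K)\ge Z(K)^2$, and let $\nu=2^{-4\ell}$. During the first three frames, the impulse $z_{-1}$ and the disturbance test every direction of the gain.

**Lemma 5.** *The set of gains with $Z(K)\le2^\ell\omega$ is bounded. For each such gain, $z_t=\max\{v_t,y_t\}$ for all $0\le t<T$, and*
$$
|v_t|\le\mu2^{-k}\nu\qquad\text{for all } t<T \text{ in frames } k\ge1 .
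$$

*Proof.* Put $\beta=2^{-9\ell}$, so that $|z_t|\le\mu\beta$. Since $|u_t|=|z_t-y_t|=O(2^{-\ell})$, the upper bound in (9) is inactive.

For $t<3L$ we have $g_t\le-\mu/4$ and $|\sum_jh_jz_{t-j}|\le\mu/8$. Thus $y_t\le-\mu/8<z_t$, which forces $z_t=v_t$.

Let $D=\max_j|\delta_j|$. In frames $1$ and $2$ the impulse has left $\chi_t$, so $|\tilde g_t|\le\mu\beta(1+LD)$ there. The recursion gives
$$
\tilde g_{kL+i}=2^{-k}\big(2(2-k)\tilde g_{L+i}+4(k-1)\tilde g_{2L+i}\big),\qquad 0\le i<L .
$$
In every frame $k\ge0$, therefore,

$$
|\tilde g_t|\le8(k+1)2^{-k}\mu\beta(1+LD). \tag{10}
$$

For $0\le t<r$, the identity $z_t=v_t$ reads
$$
\mu\kappa\,\delta_{t+1}=z_t-\tilde g_t-\sum_{j=1}^t\delta_jz_{t-j}.
$$
Hence $\kappa D\le9\beta(1+LD)$. For large $m$ we have $18L\beta\le\kappa$, so $D\le18\beta/\kappa$ and $LD\le1$. Together with (10) and Lemma 4, this proves boundedness.

Finally, for $1\le k\le13\ell$,
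$$
\frac{|v_t|}{\mu2^{-k}}\le16(k+1)\beta+\frac{18L}{\kappa}2^k\beta^2=O(2^{-5\ell}),
$$
which is at most $\nu$ for large $m$. ∎

For any gain, let $\gamma(11\ell)$ be the normalized output in the slot of the neuron $\gamma$ during frame $11\ell$. The *guess* of $K$ is $\hat\gamma(K)=\sigma(\gamma(11\ell))$. It is continuous in $K$.

**Proposition 2.** *For every gain $K$ and every $j\le m$,*
$$
\tau_j(\hat\gamma(K))=1\quad\Longrightarrow\quad E(K)\ge4^{3m-2j-3}\omega^2 .
$$

*Proof.* See Appendix B. ∎

### C. Global minimizers

**Theorem 1.** *Fix $N\ge1$, the plant of Lemma 3, either constraint, and $\mathscr P$ as in Section II-B. There are a constant $c>0$ and a polynomial-time map from CNF formulas to instances $(x_0,T,\varepsilon)$ with $O(T)$ bits such that:*

1. *if the formula is satisfiable, some $p\in\mathscr P$ has $\mathcal C(p)\le(1+2^{-cT})\,\mathcal C^*$;*
2. *otherwise, every $p\in\mathscr P$ has $\mathcal C(p)\ge2^{cT}\mathcal C^*$.*

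*Approximating $\inf_{\mathscr P}\mathcal C$ within a factor $2^{cT}$ is NP-hard. For the fixed stage cost $Q=I$, the same holds for the excess cost $\inf_{\mathscr P}\mathcal C-\mathcal C^*$.*

*Proof.* Use mode 0 and set $\varepsilon=2^m\omega^2/\Gamma\le1$. By Proposition 1,

$$
2^m\omega^2\le\mathcal C^*\le(2^m+O(1))\,\omega^2 . \tag{11}
$$

If the formula is satisfiable, (R1) gives a $\gamma$ whose triggers all vanish. Lemma 1 realizes $K_\gamma$ by some $p\in\mathscr P$. Proposition 1 then gives $\mathcal C(p)=(2^m+O(1))\omega^2$, so $\mathcal C(p)/\mathcal C^*\le1+O(2^{-m})$.

If the formula is unsatisfiable, every computation rejects by step $m$. By (R2), every guess has $\tau_j=1$ for some $j\le m$. Proposition 2 gives $E(K)\ge4^{m-3}\omega^2$ for every gain, so $\mathcal C(p)/\mathcal C^*\ge2^{m-7}$ for every $p$.

Since $T=\Theta(m)$, we can choose $c>0$ with $cT\le m/3$. Both claims follow, and an approximation within $2^{cT}$ distinguishes the two cases.

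For $\varepsilon=1$, the same estimates show that the least excess cost is $O(\omega^2)$ in the first case, and at least $(4^{m-3}-O(1))\omega^2$ in the second. ∎

**Remark 1.** The satisfiable case uses only the segment of gains $K_\gamma$. By Lemma 1, Theorem 1 remains true if $\mathscr P$ is replaced by any subset containing a certain computable segment. It thus applies to compact polytopic parameter sets, as used in [4], and even to the tuning of one scalar.

### D. Local minimizers

**Theorem 2.** *In the setting of Theorem 1, for every large $n$ there is an instance with $T=\Theta(n)$ for which (3) has $2^n$ local minimizers in distinct connected components of one sublevel set. One of them has cost at most $(1+2^{-cT})\mathcal C^*$. The other $2^n-1$ have cost at least $2^{cT}\mathcal C^*$.*

*Proof.* Use mode 1, with $m=3n$ and $\varepsilon=2^m\omega^2/\Gamma$. The set
$$\mathcal K=\{K:E(K)\le4^{6n}\omega^2\}$$
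is compact by Lemma 5, since $6n\le\ell$.

A trigger $\tau_j=1$ with $j\le n$ would give $E\ge4^{7n-3}\omega^2$, so none occurs on $\mathcal K$. By (R2), the continuous label
$$K\mapsto\big(b_1(\hat\gamma(K)),\dots,b_n(\hat\gamma(K))\big)$$
takes values in $\{0,1\}^n$ on $\mathcal K$. It therefore partitions $\mathcal K$ into compact, relatively open parts.

Every label occurs. To see this, choose $\gamma$ for the label by (R1). Proposition 1 with $J=2n$ gives $E(K_\gamma)=O(4^{5n}\omega^2)$, and $\hat\gamma(K_\gamma)=\gamma$ by Appendix A.

Minimize $E$ on each part. Each minimizer is a local minimizer among all gains, because nearby gains lie either in the same part or outside $\mathcal K$. By Lemma 1, these gains lift to local minimizers of (3) in distinct components of the corresponding sublevel set.

For the zero label, the minimum of $E$ is $O(\omega^2)$. For any other label, every valid computation rejects by step $m$. Hence (R2) and Proposition 2 give $E\ge4^{m-3}\omega^2$ throughout that part. The claims follow from (7) and (11). ∎

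## VI. Extensions

### A. Matching upper bounds

**Proposition 3.** *For the plant of Lemma 3, the following hold.*

1. *The fixed policy $u_t=\sigma(-y_t)$, which is realized in $\mathscr P$, has cost at most $2^{O(T)}\mathcal C^*$ on every instance.*
2. *Whether some $p\in\mathscr P$ has cost at most a given rational can be decided in time $3^T$ times a polynomial in the input size.*
3. *Under ETH, there is a constant $a$ such that the two cases of Theorem 1 cannot be distinguished in time $2^{T/(\log T)^a}$.*

*Proof.* 1) Let stars denote an optimal trajectory. The policy selects the point of $[y_t,y_t+1]$ closest to zero, so
$$
|z_t|\le|y_t+u_t^*|\le|z_t^*|+\|h\|_1\max_{0\le t'<t}\big(|z_{t'}|+|z_{t'}^*|\big).
$$
By induction, $\max_t|z_t|\le(1+2\|h\|_1)^T\max_t|z_t^*|$, with both maxima over $0\le t<T$. On any instance the cost is a nonnegative constant plus the sum $E$ in (7), and the claim follows.

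2) Enumerate the $3^T$ patterns of lower saturation, no saturation, and upper saturation. For each pattern, the states are polynomials of degree at most $T$ in the entries of $K$. Consistency with the pattern and the cost bound give $O(T)$ polynomial inequalities in a fixed number of variables. Their feasibility is decidable in time polynomial in their number, degree, and bit size [18].

3) By sparsification [19], ETH excludes time $2^{o(n)}$ for 3-SAT with $n$ variables and $O(n)$ clauses. For such formulas, our reduction has $n\le T\le n(\log n)^{O(1)}$. ∎

### B. An equilibrium in the interior

The origin lies on the boundary of both (U) and (X). Theorems 1 and 2 also hold if the lower bound $0$ is replaced by $-\zeta$, where $0<\zeta\le2^{-C'T}$ for a sufficiently large constant $C'$.

Indeed, Lemma 1 holds with the new clipping interval, and the lower limit in (9) becomes $y_t-\zeta$. The estimates of Lemma 5 are unchanged. In Appendix B, the additional normalized error is at most $\nu$. In Appendix A, the sequence $v$ does not depend on past outputs, so the outputs change by at most $\zeta(1+\|h\|_1)^T$. For large $C'$, this preserves the cost bounds and the labels of the gains $K_\gamma$.

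**Remark 2.** The plant has a large constant dimension, which we have not optimized. The instances use numbers with $O(T)$ bits, so we do not claim strong NP-hardness. The gap in total cost uses an exponentially small $\varepsilon$, which makes the task essentially one of regulating the output $z$. For $Q=I$, the gap is between two exponentially small excess costs.

## VII. Conclusion

Unless P = NP, no polynomial-time replacement for BP-MPC can guarantee a cost within a factor $2^{cT}$ of the best tuning. This already holds for one stable, exactly known, single-input linear plant. Strengthening convergence from critical points to local minimizers would still permit an exponential loss.

We have not determined the complexity of finding an arbitrary local minimizer. It also remains open whether the $N-1$ affine equations can be removed in the input-constrained case with $N\ge2$.

## Appendix

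### A. Proof of Proposition 1

Run the network (5) from zero with $s(k)=\eta\le2^{10-10\ell}$. By Lemma 2, all neurons except the source vanish through frame $10\ell$. The next $\ell$ updates have $\rho=0$ and give
$$
\gamma(11\ell)=\eta\,\frac{2^{10\ell}-1}{2^{10}-1}=\gamma,\qquad \xi(11\ell)=\xi^{\rm in},\qquad\alpha(11\ell)=0 .
$$
The network then follows the ideal run of $\gamma$.

In part 1, the alarm stays at zero. In part 2, it vanishes through frame $11\ell+J$, and $\alpha^+\le4\alpha+1$ gives $\alpha(k)\le4^{k-11\ell-J}$. For $k>10\ell$, all neurons are therefore

$$
O\big(k-10\ell+4^{k-11\ell-J}\big), \tag{12}
$$

where the exponential term is absent in part 1.

Define $z_{kL+t_i}=\mu2^{-k}w_i(k)$, and $z_t=0$ in idle slots. We check that $z_t=\max\{v_t,y_t\}$ for the gain $K_\gamma$.

* In frame $0$, we have $y_t\le-\mu+\mu/8<0$ and $z_t=v_t\ge0$.
* In later neuron slots, the identity follows from (5) and (8). For the source, use $\theta_1=-1$.
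* In later idle slots, (12) is $O(2^{4\ell})$ for $k\le13\ell$. The negative term in (6) dominates, so $y_t<0=v_t=z_t$.

Also $z_t-y_t=O(2^{-\ell})<1$. By (9), $z$ is the closed-loop output of $K_\gamma$. In particular, $\hat\gamma(K_\gamma)=\gamma$.

The source contributes $O(\mu^2\eta^2)=O(\omega^2)$ to $E$. The linear term in (12) contributes
$$O\Big(\sum_{k>10\ell}\mu^24^{-k}(k-10\ell)^2\Big)=O(\omega^2).$$
The exponential term contributes a geometric sum dominated by frame $12\ell+3m$, which is $O(4^{3m-2J}\omega^2)$. This proves parts 1 and 2.

For part 3, take $s(k)=0$ for $k\le10\ell$ and $s(k)=1$ afterwards. Since $\tau\le1$, the alarm in (4) stays at zero. Let $v$ equal $\mu2^{-k}s(k)$ in the source slot and zero elsewhere. The same verification shows that $u_t=z_t-y_t$ lies in $[0,1]$ and that $E=O(\omega^2)$. The lower bound follows from (7). ∎

### B. Proof of Proposition 2

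If $Z(K)>2^\ell\omega$, the claim follows from $\ell\ge3m$. Otherwise Lemma 5 applies. From $z_t=\max\{v_t,y_t\}$ we obtain

$$
\big|z_t-[y_t]_+\big|\le|v_t|\le\mu2^{-k}\nu \tag{13}
$$

in every frame $k\ge1$.

*Step 1: the early frames and the idle slots are almost silent.* In frame $0$, we have $|z_t|\le\mu2^{-9\ell}\le\mu\nu$. For $1\le k<10\ell$, we have $g_t\le-\mu2^{-k}$. Induction on $t$ using (13) gives, in these frames,
$$y_t\le\mu2^{-k}(-1+2\|h\|_1\nu)<0,\qquad |z_t|\le\mu2^{-k}\nu .$$

In an idle slot of any frame $1\le k\le13\ell$ of the task,
$$y_t\le-\mu2^{-8\ell}+\|h\|_1\mu2^{-9\ell}<0 .$$
Again (13) gives $|z_t|\le\mu2^{-k}\nu$.

*Step 2: the loop follows the network.* By (8), (13), and Step 1, the normalized outputs satisfy (5) up to errors $O(\nu)$, and $w_1(k)=O(\nu)$. A frame consists of $d$ updates whose Lipschitz constants do not depend on the biases. Each frame is therefore within $O(\nu)$ of the exact update of the preceding frame with $s=0$.

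By Lemma 2, frame $10\ell$ is $O(\nu)$, and later frames satisfy (4) with $s=0$ up to errors $O(\nu)$. In particular, $\alpha\ge-O(\nu)$ throughout.

*Step 3: the loop follows the ideal run.* When $\rho=0$ and $|\alpha|\le1/4$, the exact update resets $\alpha$ to zero, resets $\xi$ to $\xi^{\rm in}$, and places $\gamma$ in $[0,1]$. Hence
$$
(\gamma,\xi,\alpha)(11\ell)=(\hat\gamma(K),\xi^{\rm in},0)+O(\nu).
$$

For $\rho=1$, the update of $(\gamma,\xi)$ and the trigger are fixed Lipschitz maps. The trigger evaluated at frame $11\ell+j$ thus differs from $\tau_j(\hat\gamma(K))$ by at most $C_1^{j+1}\nu$, where $C_1\ge2$ depends only on the fixed circuit, $W$, and $h$. We now fix $c_0\ge3$ with $2^{c_0}\ge C_1$. For $j\le m$, the difference is then at most $C_12^{-3\ell}$.

*Step 4: a trigger is amplified.* If $\tau_j(\hat\gamma(K))=1$, Steps 2 and 3 give $\alpha(11\ell+j+1)\ge0.9$ for large $m$. Every later update satisfies $\alpha^+\ge4\alpha-1.2$, that is,
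$$\alpha^+-0.4\ge4(\alpha-0.4).$$
In the last frame, $\alpha\ge\frac12\,4^{\ell+3m-j-1}$. Consequently
$$
Z(K)\ge\mu\,2^{-12\ell-3m}\cdot\tfrac12\,4^{\ell+3m-j-1}=2^{3m-2j-3}\omega ,
$$
and $E(K)\ge Z(K)^2$ completes the proof. ∎
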